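# A sharp separation–censoring threshold for subgroup analysis in high-dimensional Tobit regression with random design

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies variable selection and subgroup analysis in a Tobit model whose intercept takes $K$ unknown values. Zhang, Wang and Zhang (2024) showed that the oracle estimator is a local minimizer of a fusion-penalized likelihood when the signals and intercept gaps are of larger order than $(\log n)^{-1/2}$. We find the exact gap at which the subgroup parameters can be recovered from the data. We assume normal errors, nondegenerate sub-Gaussian covariates independent of the memberships, a coefficient vector of bounded norm with $s\log(np)\le\sqrt n$, subgroup proportions at least $n^{-o(1)}$, and a largest intercept between a constant and $n^{o(1)}$. In units of the error standard deviation, let the gaps be at least $B/\sqrt{\log n}$, and let no intercept lie more than $d\sqrt{\log n}$ below the censoring limit. For an explicit function $B_*$, a procedure built from convex programs recovers $K$, the intercepts, the proportions and the error variance when $B>B_*(d)$. When $B<B_*(d)$, no procedure recovers $K$ throughout this class. The threshold equals $2\pi$ for $d\le(2-\log4)/\pi$, then increases strictly, and is infinite for $d\ge1$. Above it, with independent memberships and a minimum signal condition, the procedure returns the oracle estimator asymptotically at least as often as any rule can label all subjects correctly.

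**KEYWORDS** Tobit model; subgroup analysis; oracle property; phase transition

## 1. Introduction

Subgroup analysis asks how many distinct populations a sample contains, how they differ, and who belongs to each. One approach fits a mixture model (Shen & He, 2015). Another gives each subject an intercept and fuses the intercepts by a concave penalty (Ma & Huang, 2017).

Responses such as expenditures and viral loads are often left-censored, which leads to the model of Tobin (1958). Jedidi et al. (1993) added latent classes to this model. Yan et al. (2021) and Xu et al. (2026) developed pairwise fusion for censored survival times.

For high-dimensional covariates, Jacobson and Zou (2024) proved a strong oracle property in the homogeneous Tobit model. Zhang et al. (2024) added a fusion penalty. Their Theorem 4.2 states that the oracle estimator is a local minimizer of the penalized objective with probability tending to one. It requires the standardized nonzero coefficients and intercept gaps to be of larger order than $(\log n)^{-1/2}$. It also rests on a fixed-dimensional limit theorem with bounded inverse information, which rules out almost completely censored subgroups. The theorem does not tell the analyst which local minimizer to report. Indeed, Stokell et al. (2021) noted in the uncensored case that reproducing the oracle requires gaps of order $\sqrt{\log n}$.

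The closest results on what the data can reveal concern mixtures without covariates. Without censoring, Moitra (2015) and Qiao et al. (2022) showed that $K$ means can be learned from polynomially many samples at a separation of roughly $(\log K)^{-1/2}$. Wu and Yang (2020) found optimal estimation rates for fixed $K$, and Liu and Zhang (2024) and Gassiat and Naulet (2026) studied estimation of $K$. With censoring, Tai and Aragam (2023) reached accuracy $\varepsilon$ from $C_K\varepsilon^{-O(K)}$ samples, for given $K$, known variance and bounded means. To our knowledge, the exact trade-off between separation and censoring has not been determined.

This paper determines that trade-off under conditions (C1)–(C4) below, and improves the theorem of Zhang et al. (2024) in three ways.

1. The guarantee concerns a specified, computable estimator. It recovers $K$ and all subgroup parameters. With independent memberships, it also classifies asymptotically as well as the Bayes rule.
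2. The requirement that the gaps times $\sqrt{\log n}$ diverge is replaced by an exact constant, with a matching lower bound.
3. The number of subgroups and the sparsity may diverge, and subgroups may lie far below the censoring limit. With bounded sparsity and a top subgroup of non-vanishing proportion, coefficients of order $\sqrt{\log(np)/n}$ are selected.

In exchange, we assume random covariates independent of the memberships, whereas Zhang et al. use a fixed design. Our estimator also differs from theirs.

Section 2 describes the model and method, and Section 3 gives the algorithm. Section 4 states the conditions and results, and Section 5 concludes. The proofs are in the Appendix.

## 2. Model and method

### 2.1. Model setting

We observe $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^p$, where
$$
y_i=(\pi_{g_i}+\mathbf x_i^\top\boldsymbol\beta+\epsilon_i)_+,\qquad i=1,\dots,n .
$$
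The errors are independent $N(0,\sigma^2)$, the intercepts are $\pi_1<\dots<\pi_K$, and the labels $g_i$ are unobserved. The labels are either *fixed*, with proportions $w_1,\dots,w_K$, or *random*, drawn independently of each other and of the errors with probabilities $w_1,\dots,w_K$.

Let $\mathcal A$ be the support of $\boldsymbol\beta$. Define the separation and the depth by
$$
b_n=\min_{k<K}(\pi_{k+1}-\pi_k)/\sigma,\qquad D_n=(-\pi_1/\sigma)_+ .
$$
The oracle estimator $\widehat\Theta^{\rm or}$ is the Tobit maximum likelihood estimator computed with the true labels and support. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 2.2. Method

We first estimate $\boldsymbol\beta$ without estimating the subgroups. For a pair $(i,j)$, put $\Delta_{ij}=\mathbf x_i-\mathbf x_j$, and let $\xi_{ij}(t)$ be
$$
\max(y_i,t)-\max(y_j,-t)-t
$$
clipped to $[-1,1]$. This is a bounded version of the score of Honoré and Powell (1994), and it is nonincreasing in $t$. For a set $\mathcal P$ of disjoint pairs, we minimize the convex function
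$$
-\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\int_0^{\Delta_{ij}^\top\mathbf b}\xi_{ij}(t)\,dt+\lambda_0\|\mathbf b\|_1 .\tag{1}
$$

We then fit a normal mixture to residuals from fresh subjects. Given a minimizer $\widetilde{\boldsymbol\beta}$ of (1), let $T=\log\log n$, and let $\mathcal I$ consist of the fresh subjects with $\mathbf x_i^\top\widetilde{\boldsymbol\beta}\ge-T$. For $u\ge0$, the function
$$
\widehat S(u)=|\mathcal I|^{-1}\sum_{i\in\mathcal I}I(y_i-\mathbf x_i^\top\widetilde{\boldsymbol\beta}-T>u)
$$
is unaffected by censoring. We seek the largest scale $\widehat\sigma$ for which some distribution $\widehat G$ satisfies
$$
\sup_{u\ge0}\Big|\int\Phi\Big(\frac{t-u}{\widehat\sigma}\Big)\widehat G(dt)-\widehat S(u)\Big|\le\frac{\log n}{\sqrt n}.\tag{2}
$$
Fitting a mixing distribution in this distance goes back to Deely and Kruse (1968). Taking the largest compatible variance is in the spirit of Lindsay (1989).

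## 3. Computational algorithm

The inputs are $\lambda_0$, a selection threshold $\lambda_1$, and a number $L$ such that every $w_k\ge1/L$.

**Algorithm 1**

1. Split the sample at random into halves $\mathcal I_1,\mathcal I_2$, and pair the subjects at random within each. Minimize (1) on each half to get $\widetilde{\boldsymbol\beta}_1,\widetilde{\boldsymbol\beta}_2$. Set $\widehat{\mathcal A}=\{j:|\widetilde\beta_{1j}|>\lambda_1\}$.
2. Form $\widehat S$ from $\widetilde{\boldsymbol\beta}_1$ and $\mathcal I_2$. Find the largest $\widehat\sigma\in\{j/n:1\le j\le n^2\}$ for which (2) has a solution $\widehat G$ on the grid $\{j/n:|j|\le n^2\}$.
3. Put $\ell=1/\log n$. Call a grid point $t$ *heavy* if $\widehat G[t-\ell,t+\ell]\ge1/(2L)$. Cut the heavy points into blocks at gaps longer than $\ell$, and let $\widehat K$ be the number of blocks. Let $\widehat w_k$ be the mass of block $k$, and let $\widehat\pi_k-T$ be its mean under $\widehat G$.
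4. Let $\widehat g_i$ maximize over $k$ the product of $\widehat w_k$ and the fitted Tobit likelihood of $y_i$ in subgroup $k$. Here $\boldsymbol\beta$ is estimated from the half not containing $i$.
5. Let $\widehat\Theta$ be the Tobit maximum likelihood estimator with labels $\widehat g_i$ and support $\widehat{\mathcal A}$.

**Remark.** By monotonicity, (2) needs checking only at zero and on both sides of each jump of $\widehat S$. Step 2 therefore consists of $n^2$ linear programs of polynomial size. Step 5 is convex in the parameters of Olsen (1978). If a step has no solution, the output is arbitrary. Steps 5 and the oracle use the same convention when the maximum is not unique or not attained.

## 4. Theoretical properties

### 4.1. Technical conditions

All parameters may depend on $n$, except the constants $C_0\ge1$, $\zeta\in(0,1/2]$, $B>0$ and $d\ge0$.

**(C1)** The $\mathbf x_i$ are i.i.d. and independent of the labels and errors. For each unit vector $\mathbf u$, the variable $\mathbf u^\top\mathbf x_i$ has sub-Gaussian norm at most $C_0$ and variance at least $1/C_0$. Also $\|\boldsymbol\beta\|_2\le C_0$ and $1/C_0\le\sigma\le C_0$.

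**(C2)** The input $L$ satisfies $\log n\le L=n^{o(1)}$, $\min_kw_k\ge1/L$ and $-C_0\le\pi_K\le L$.

**(C3)** For some $s\ge1$, $|\mathcal A|\le s$ and $s\log(np)\le n^{1-\zeta}$.

**(C4)** $\liminf b_n\sqrt{\log n}\ge B$ and $\limsup D_n/\sqrt{\log n}\le d$.

Condition (C2) allows $K$ to diverge. Under (C4), a subgroup may have only a fraction $n^{-d^2/2+o(1)}$ of its responses uncensored.

### 4.2. Theoretical results

For $a\ge0$, define
$$
J(a)=\frac{\pi^2}2+2\int_0^\infty(a+\log4-2v\coth v)_+\,dv,\qquad 
\kappa(B,d)=\frac{8J(Bd/2)}{B^2},
$$
and let $B_*(d)=\inf\{B:\kappa(B,d)<1\}$.

**Proposition 4.1.** *The function $\kappa$ is continuous, and it decreases strictly in $B$ from $\infty$ to $d^2$. With $d_0=(2-\log4)/\pi$, the threshold $B_*$ equals $2\pi$ on $[0,d_0]$, increases strictly to infinity on $[d_0,1)$, and is infinite for $d\ge1$.*

Some approximate values follow.

| $d$ | $\le0.195$ | $0.365$ | $0.605$ | $0.806$ | $\ge1$ |
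|---|---|---|---|---|---|
| $B_*(d)$ | $2\pi$ | $6.79$ | $9.13$ | $16.4$ | $\infty$ |

**Theorem 4.1.** *Assume (C1)–(C3). There are constants $A,A'$, depending only on $C_0$, with the following property. Put $\lambda_0=A\sqrt{\log(np)/n}$ and $\rho_n=A'w_K^{-2}\sqrt s\,\lambda_0$. With probability tending to one, $\|\widetilde{\boldsymbol\beta}_j-\boldsymbol\beta\|_2\le\rho_n$ for $j=1,2$. Consequently $P(\widehat{\mathcal A}=\mathcal A)\to1$ if*
$$
\lambda_1\ge\rho_n\quad\text{and}\quad\min_{j\in\mathcal A}|\beta_j|>2\lambda_1.\tag{3}
$$

For random labels, let $e_n$ be the error probability of the Bayes rule that classifies one subject with all parameters known.

**Theorem 4.2.** *Assume (C1)–(C4) and $\kappa(B,d)<2\zeta$. For $\zeta=1/2$, this means $B>B_*(d)$. Take $\lambda_0$ as in Theorem 4.1.*

*(i) For fixed or random labels and any $0<\theta<\{2\zeta-\kappa(B,d)\}/6$, with probability tending to one,*
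$$
\widehat K=K,\qquad |\widehat\sigma-\sigma|+\max_k|\widehat\pi_k-\pi_k|+\max_k|\widehat w_k/w_k-1|\le n^{-\theta}.
$$

*(ii) For random labels, the expected proportion misclassified is $e_n+o(1)$, and*
$$
P(\widehat g_i=g_i\text{ for all }i)=(1-e_n)^n-o(1).
$$
*No rule, even with all parameters known, has success probability above $(1-e_n)^n$. If (3) also holds, then*
$$
P(\widehat\Theta=\widehat\Theta^{\rm or})\ge(1-e_n)^n-o(1).
$$

**Theorem 4.3.** *Let $B<B_*(d)$. Let the labels be random, and take any design, $\boldsymbol\beta$ and $\sigma$ satisfying (C1) with $|\mathbf x_i^\top\boldsymbol\beta|\le C_0$ almost surely. There are two sequences of intercepts and proportions with these properties:*

- *both satisfy (C4), and (C2) with $L$ a fixed power of $\log n$;*
- *their numbers of subgroups differ by one;*
- *the total variation distance between the two laws of the data tends to zero.*

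*Hence every estimator of $K$, even with $\boldsymbol\beta$ and $\sigma$ known, errs with probability at least $1/2-o(1)$ under one of them.*

**Remark.** Suppose $D_n=O(1)$ and $b_n\sqrt{\log n}\to\infty$, which is the separation required by Zhang et al. (2024). Since $\kappa(B,0)=4\pi^2/B^2$, Theorem 4.2 then applies for every $\zeta\in(0,1/2]$, so $s\log(np)$ may be nearly linear in $n$.

Part (ii) gives oracle equality with probability tending to one whenever exact labelling is possible with known parameters. For example, $ne_n\to0$ if $b_n\ge\sqrt{8\log n}$ and $nP(y_1=0,\,g_1\ge2)\to0$. To see this, assign censored subjects to subgroup 1 and the others to the nearest intercept. On the other hand, if two subgroups of non-vanishing proportions stay at bounded distance, then $e_n$ is bounded below and exact labelling is impossible. Part (i) still holds in that case.

## 5. Conclusion

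Under (C1)–(C4) with $s\log(np)\le\sqrt n$, the curve $B_*(d)/\sqrt{\log n}$ separates the gaps at which the number of subgroups can always be recovered from those at which it cannot. Censoring leaves the threshold unchanged down to depth $d_0\sqrt{\log n}$. From depth $\sqrt{\log n}$ onward, no gap of order $(\log n)^{-1/2}$ suffices.

The threshold is a worst-case statement, and the lower bound uses a diverging $K$. We do not treat the boundary $B=B_*(d)$ or memberships that depend on the covariates. We also do not claim that the exponent $\theta$ is optimal.

## Appendix

### A.1 Proof of Proposition 4.1

Put $c=a+\log4$. We have $v\coth v=v+2v/(e^{2v}-1)$, and the second term integrates to $\pi^2/12$ over $(0,\infty)$. Hence
$$
c^2/2+\pi^2/6\le J(a)\le c^2/2+\pi^2/2,\qquad J'(a)=2\,|\{v>0:2v\coth v<c\}|\le c .
$$
Thus $aJ'(a)<2J(a)$, so $\kappa$ decreases strictly in $B$. The same bounds give its two limits.

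The function $v\coth v$ increases from 1. Therefore $J=\pi^2/2$ for $c\le2$, and $J$ increases strictly afterwards. This gives the values and monotonicity of $B_*$. Finally, $\kappa(B,1)>1$ for every $B$, so continuity gives $B_*(d)\to\infty$ as $d\uparrow1$. ∎

### A.2 Proof of Theorem 4.1

We use the convexity argument of van de Geer (2008). Fix one half. With probability tending to one, at least $w_K^2|\mathcal P|/2$ of its pairs have both members in subgroup $K$. This follows from Chebyshev's inequality, since the pair indicators are independent or negatively correlated. Condition on such labels and pairing. Let $\mathcal L(\mathbf u)$ be the unpenalized part of (1) at $\boldsymbol\beta+\mathbf u$ minus its value at $\boldsymbol\beta$.

Put $m=\max(-\mathbf x_i^\top\boldsymbol\beta,-\mathbf x_j^\top\boldsymbol\beta)$. Before clipping, $\xi_{ij}(\Delta_{ij}^\top\boldsymbol\beta)$ equals
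$$
\max(\pi_{g_i}+\epsilon_i,m)-\max(\pi_{g_j}+\epsilon_j,m).
$$
Exchanging $\mathbf x_i$ and $\mathbf x_j$ preserves this quantity and reverses $\Delta_{ij}$. So the gradient of each term of $\mathcal L$ at zero has mean zero. Each first-order remainder is nonnegative by convexity.

By the Paley–Zygmund inequality, there is $c_1\in(0,1/2]$ with $P(|\Delta_{ij}^\top\mathbf u|\ge c_1\|\mathbf u\|_2)\ge2c_1$ for all $\mathbf u$. Choose a constant $H$ with $P(|\mathbf x_i^\top\boldsymbol\beta|>H)\le c_1/2$. For a pair in subgroup $K$, consider the event
$$
|\Delta_{ij}^\top\mathbf u|\ge c_1\|\mathbf u\|_2,\quad |\mathbf x_i^\top\boldsymbol\beta|,|\mathbf x_j^\top\boldsymbol\beta|\le H,\quad \epsilon_i,\epsilon_j\in[H+C_0+1,\,H+C_0+3/2].
$$
Its probability is bounded below. On it, $y_i,y_j\ge1$, and $\xi_{ij}$ has slope $-1$ within distance $1/2$ of $\Delta_{ij}^\top\boldsymbol\beta$. The remainder is then at least $c_1^2\|\mathbf u\|_2^2/2$ for $\|\mathbf u\|_2\le1$. Hence, for a constant $c_2>0$,
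$$
E\mathcal L(\mathbf u)\ge c_2w_K^2\|\mathbf u\|_2^2\qquad(\|\mathbf u\|_2\le1).
$$

Take $A'=3/c_2$, so that $\rho_n\le n^{-\zeta/2+o(1)}$. Put $R=4\sqrt s\rho_n$ and $Z=\sup_{\|\mathbf u\|_1\le R}|\mathcal L-E\mathcal L|$. Each term of $\mathcal L$ is a 1-Lipschitz function of $\Delta_{ij}^\top\mathbf u$ vanishing at zero. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, with independent random signs $\varepsilon_{ij}$ and $t>0$,
$$
Ee^{tZ}\le E\exp\Big(\frac{4tR}{|\mathcal P|}\Big\|\sum\varepsilon_{ij}\Delta_{ij}\Big\|_\infty\Big)\le2p\,e^{Ct^2R^2/n}.
$$
For large $A$, it follows that $Z\le\lambda_0\sqrt s\rho_n/2$ with probability tending to one.

The penalty increases by at least $\lambda_0(\|\mathbf u\|_1-2\sqrt s\|\mathbf u\|_2)$. On the boundary of $\{\|\mathbf u\|_2\le\rho_n,\ \|\mathbf u\|_1\le R\}$, the objective therefore exceeds its value at $\boldsymbol\beta$ by at least $\lambda_0\sqrt s\rho_n/2$. By convexity, every minimizer lies inside this set. The selection claim follows from (3). ∎

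### A.3 Auxiliary lemmas

Fix $a\ge0$, let $h>0$ be small, and let $M\ge h^{-5}$ be an integer. In this section, $C$ denotes changing constants that depend only on $a$. Put
$$
t_j=-a/h+jh,\qquad \Omega=\exp\{J(a)/h^2\}.
$$
For a finite signed measure $\nu$, define
$$
f_\nu(y)=\int\phi(y-x)\,\nu(dx),\qquad 
\mathcal D(\nu)=\min\Big\{\|f_\nu\|_{L^2(0,\infty)},\ \sup_{y\ge0}\Big|\int_y^\infty f_\nu\Big|\Big\}.
$$
For an entire function $\psi$, with $x_-=\max(-x,0)$, define
$$
\|\psi\|_{(r)}=\sup_{z=x+iv}(1+|z|)^r|\psi(z)|\,e^{(x_-^2-v^2)/2}.
$$
Note that $\|\phi(y-\cdot)\|_{(0)}\le1$ for $y\ge0$.

**Lemma A.1.** *If $\|\psi\|_{(4)}<\infty$, then $|\int\psi\,d\nu|\le C\|\psi\|_{(4)}\mathcal D(\nu)$.*

*Proof.* Assume $\|\psi\|_{(4)}=1$, and put
$$
F(y)=(2\pi)^{-1/2}\int_{\mathbb R}\psi(x+iv)\,e^{(x+iv-y)^2/2}\,dv .
$$
The integrand has modulus at most $(1+|x+iv|)^{-4}\exp[\{(x-y)^2-x_-^2\}/2]$. By Cauchy's theorem, $F$ does not depend on $x$.

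Letting $x\to-\infty$ shows that $F(y)=0$ for $y\le0$. For $y\ge0$, taking $x=y$ in the integrals for $F$ and $F'$ gives $|F(y)|+|F'(y)|\le C(1+y)^{-2}$. Moreover,
$$
F(y)\phi(y-x)=\frac1{2\pi}\int\psi(x+iv)e^{-v^2/2}e^{iv(x-y)}dv,
$$
so Fourier inversion gives $\psi(x)=\int_0^\infty F(y)\phi(y-x)\,dy$. Thus
$$
\int\psi\,d\nu=\int_0^\infty Ff_\nu=\int_0^\infty F'(y)\Big(\int_y^\infty f_\nu\Big)dy,
$$
and both bounds follow. ∎

Call a finite multiset $U\subset[t_0-1,M]$ *thin* if every interval of length $h$ contains at most four of its points. Call two thin multisets *close* if, after discarding at most ten points from each, they can be paired so that partners are within $10h$. Write $P_U(z)=\prod_{u\in U}(z-u)$.

**Lemma A.2.** *Let $U,U'$ be close, $k=|U|-|U'|$ and $R=P_{U'}/P_U$.*

*(a) If $\operatorname{dist}(z,U)\ge h/50$, then $|R(z)|\le M^C(1+|z|)^{-k}$.*

*(b) If $\psi$ is entire and vanishes on $U$, with multiplicities, then $\|R\psi\|_{(r+k)}\le M^C\|\psi\|_{(r)}$ for $r\in\{-1,0\}$.*

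*Proof.* (a) A pair $(u,u')$ contributes a factor at most $\exp(10h/|z-u|)$. Thinness gives $\sum_uh/|z-u|\le C\log M$. A discarded point of $U'$ contributes at most $M^C(1+|z|)$, and one of $U$ at most $M^C/(1+|z|)$.

(b) By (a), we need only consider $z$ within $h/50$ of $U$. At most 16 points of $U$ lie within $2h$ of $z$. So some circle about $z$ of radius at most $h$ stays at distance at least $h/50$ from $U$. Apply (a) on this circle and use the maximum principle. The weight in the norm varies by a bounded factor on the disc, because there $x\ge-a/h-2$ and $|v|\le2h$. ∎

The next lemma is the source of $J$. It discretizes an explicit density, a device from weighted potential theory (Saff & Totik, 1997).

**Lemma A.3.** *There are points $0<v_0<v_1<\cdots$ with $v_l\le2(l+1)h^2$, and a function $q(x)=\{(x+a)^2/2+c_0\}/h^2$, such that the functions*
$$
\Pi_\pm(x)=e^{-q(x)}\prod_{l\ge0}(1\pm e^{x-v_l})
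$$
*have the following properties.*

*(a) $\Pi_+\le C\Omega$ on $\mathbb R$, and $\Pi_+(x_*)\ge\Omega/C$ at a point with $1/C\le x_*+a\le C\log(1/h)$.*

*(b) $|\Pi_-|\le h^{-C}$ on $[0,\infty)$.*

*(c) $e^{-q(v_m)}\prod_{l\ne m}|1-e^{v_m-v_l}|\ge h^C$ for every $m$.*

*Proof. Step 1: the density.* Put $c=a+\log4$. For $v>0$, define
$$
\omega(v)=\frac1{\pi\sqrt{e^v-1}},\qquad \varrho(v)=c\,\omega(v)+\int_0^v\omega .
$$
The substitution $e^{-v}=\cos^2\vartheta$ gives $\omega\,dv=2\,d\vartheta/\pi$ and $\varrho=(c\cot\vartheta+2\vartheta)/\pi$. Hence $1/2\le\varrho(v)\le1+C/\sqrt v$, and $\varrho(\infty)=1$.

The same substitution and the classical integral of $\log|1+t\cos^2\vartheta|$ give
$$
\Lambda_\pm(x):=\int_0^\infty\log|1\pm e^{x-v}|\,\omega(v)\,dv=2\log\Big|\frac{1+\sqrt{1\pm e^x}}2\Big| .
$$
By Fubini's theorem,
$$
V_\pm(x):=\int_0^\infty\log|1\pm e^{x-v}|\,\varrho(v)\,dv=c\Lambda_\pm(x)+\int_{-\infty}^x\Lambda_\pm .
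$$
For $x\ge0$ we have $\Lambda_-(x)=x-\log4$, so $V_-(x)=(x+a)^2/2+c_0$. This defines $c_0$.

Let $E=V_+-h^2q$ on $\mathbb R$. Since $\varrho(\infty)=1$,
$$
E(\infty)=\lim_{x\to\infty}(V_+-V_-)(x)=\int_{\mathbb R}\log\coth(|v|/2)\,dv=\pi^2/2 .
$$
Write $e^x=\sinh^{-2}t$ with $t>0$. Then $\Lambda_+=x+2t-\log4$ and $\Lambda_+'=1-\tanh t$, so $E'(x)=2t-c\tanh t$. As $dx=-2\coth t\,dt$,
$$
E(x)=\frac{\pi^2}2+2\int_0^t(c-2v\coth v)\,dv .
$$
Thus $\sup E=J(a)$. If $c>2$, let $x_*$ be the maximizer. It exceeds $-a$, because $E'=V_+'-(x+a)>0$ on $(-\infty,-a]$. If $c\le2$, let $x_*=4\log(1/h)$. In both cases $E(x_*)\ge J(a)-Ch^2$.

*Step 2: discretization.* Divide $[0,\infty)$ into consecutive cells $Q_l$ of $\varrho$-mass $h^2$, and let $v_l$ be the barycentre of $Q_l$ under $\varrho$. An interval of length $t\le1$ has mass at most $C\sqrt t$. Hence $|Q_l|\le2h^2$, and $v_l$ is at distance at least $h^4/C$ from both ends of $Q_l$.

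Write $\log|1\pm e^u|=u_++\log(1\pm e^{-|u|})$ with $u=x-v$. We compare the value of each part at $v_l$ with its $\varrho$-average on $Q_l$.

- For $u_+$, the two agree except on the cell containing $x$. There both are at most $2h^2$.
- For $\log(1+e^{-|u|})$, the errors sum to at most its total variation, $2\log2$.
- For $\log(1-e^{-|u|})$, let $x\in Q_m$. By monotonicity, the errors on cells with $|l-m|\ge2$ sum to $O(\log(1/h))$. The values at $v_{m\pm1}$ are of the same order. So are the averages on $Q_{m-1},Q_m,Q_{m+1}$, as one sees by splitting at $|u|=h^4$ and using $\varrho\le1+C/\sqrt v$.

Consequently $\log\Pi_+=E/h^2+O(1)$ uniformly on $\mathbb R$. Also, uniformly for $x\in Q_m$,
$$
\sum_{l\ne m}\log|1-e^{x-v_l}|=q(x)+O(\log(1/h)).
$$
Since $|1-e^{x-v_m}|\le1$ on $Q_m$, all three claims follow. ∎

**Lemma A.4.** *(a) For $0\le j\le N$, there is a function $\psi_j(z)=\sum_{m=0}^Nc_{jm}\phi(v_m/h-z)$ with $|c_{jm}|\le h^{-C}\Omega$ and $\psi_j(t_l)=I(l=j)$ for $0\le l\le N$.*

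*(b) There is an index $j_*\in[10,h^{-3}]$ with the following property. For every $\eta\in[h,5h]$ and $N\ge h^{-5}$, some signed measure $\nu$ on $\{t_j-\eta:0\le j\le N\}$ satisfies $\mathcal D(\nu)\le h^{-C}$ and $|\nu\{t_{j_*}-\eta\}|\ge h^C\Omega$.*

*Proof.* Completing the square shows that $e^{-q(hy)+jhy}$ is a positive multiple of $\phi(y-t_j)$.

(a) With products over $l\le N$, $l\ne m$, put
$$
F_m^\pm(y)=e^{q(v_m)-q(hy)}\frac{\prod(1\pm e^{hy-v_l})}{\prod(1-e^{v_m-v_l})}.
$$
Expanding gives $F_m^-=\sum_{j=0}^Nc_{jm}\phi(\cdot-t_j)$ and $|F_m^+|=\sum_{j=0}^N|c_{jm}|\phi(\cdot-t_j)$. Truncation at $N$ decreases the numerator of $F_m^+$ and increases the modulus of its denominator. Lemma A.3(a, c) therefore gives $|F_m^+|\le h^{-C}\Omega$. Taking $y=t_j$ bounds $|c_{jm}|$.

Since $F_m^-(v_l/h)=I(l=m)$, the matrix $(c_{jm})$ is the inverse of $(\phi(v_m/h-t_j))$. This gives the interpolation property.

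(b) Expanding gives $\Pi_\pm(hy)=\sum_{j\ge0}(\pm1)^jA_j\phi(y-t_j)$, where $0<A_j\le C\Omega$ by Lemma A.3(a). In the sum for $\Pi_+$ at $y=x_*/h$, terms with $|t_j-y|>h^{-1/2}$ contribute $o(\Omega)$. So one of the $O(h^{-3/2})$ remaining terms has $A_{j_*}\ge h^2\Omega$. It satisfies $10\le j_*\le h^{-3}$ and $ht_{j_*}\le C\log(1/h)$.

Place mass $(-1)^jA_j\exp(-\eta t_j+\eta^2/2)$ at $t_j-\eta$. The mass for $j_*$ has modulus at least $h^C\Omega$. The resulting function $f_\nu(y)=e^{-\eta y}\Pi_-(hy)$ has $L^2(0,\infty)$ norm at most $h^{-C}$. The masses with $j>N$ have total modulus at most $C\Omega\sum_{j>N}e^{-jh^2}\le1$, so they may be deleted. ∎

The last lemma uses nonnegative test functions with double zeros, as in Schiebinger et al. (2018) and Eftekhari et al. (2021). The new feature is the exact amplification factor $\Omega$.

**Lemma A.5.** *Let $G$ be a distribution supported on points of $[t_0,t_{2M})$ at mutual distances at least $2h$. Let $H$ be any distribution on $\mathbb R$, and let $r>0$ satisfy $r^3\ge\Omega\,\mathcal D(H-G)$. Then every atom $\tau$ of $G$ satisfies*
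$$
H[\tau-r,\tau+r]\ge G\{\tau\}-M^Cr .
$$

*Proof.* We may assume $r\le h/2$, since otherwise the claim is trivial. Write $\tau=t_j+\eta$ with $0\le\eta<h$. Take $N=2M+4$ and $\psi(z)=\psi_j(z-\eta)$. Then $\psi(\tau)=1$ and $\|\psi\|_{(0)}\le M^C\Omega$. Also, $\psi$ vanishes on $U=\{t_l+\eta:0\le l\le N,\ l\ne j\}$.

The function $e^{z^2/2}\psi(z)$ is the Laplace transform $\int e^{zy}m(dy)$ of a measure with $N+1$ atoms in $[0,M]$. This measure has at most $N$ sign changes. We apply Laguerre's argument for the rule of signs. Dividing such a transform by $z-t$, at a real zero $t$, gives the transform of
$$
y\mapsto-e^{-ty}\int_{[0,y]}e^{tv}m(dv).
$$
The integral vanishes outside $[0,M]$, so it has at least one sign change fewer than $m$. After $N$ divisions, $e^{z^2/2}\psi(z)/P_U(z)$ is the transform of a function of one sign on $[0,M]$. It therefore has no real zero, and its logarithmic derivative on $\mathbb R$ lies in $[0,M]$.

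From each cell $[t_{2i},t_{2i+2})$, $0\le i<M$, that does not contain $\tau$, choose the atom of $G$ if there is one, and the midpoint otherwise. Let $U'$ contain each chosen point twice. Then $U$ and $U'$ are close, $|U|-|U'|=6$, and $\operatorname{dist}(\tau,U')\ge h$.

Put $R=P_{U'}/P_U$ and $\chi=R\psi/R(\tau)$. Lemma A.2(a), with $U$ and $U'$ exchanged, gives $|R(\tau)|\ge M^{-C}$. Lemma A.2(b) then gives $\|\chi\|_{(6)}\le M^C\Omega$.

By the factorization above, $\chi\ge0$ on $\mathbb R$. It equals one at $\tau$ and vanishes at the other atoms of $G$. It also satisfies $|\chi'/\chi|\le M^C$ on $[\tau-r,\tau+r]$. Lemma A.1, applied to $\chi$ and $(z-\tau)^2\chi$, yields
$$
\int\chi\,dH\ge G\{\tau\}-M^Cr^3,\qquad\int(x-\tau)^2\chi\,dH\le M^Cr^3 .
$$
The second bound shows that the complement of $[\tau-r,\tau+r]$ contributes at most $M^Cr$ to the first integral. Hence $e^{M^Cr}H[\tau-r,\tau+r]\ge G\{\tau\}-2M^Cr$, which proves the claim. ∎

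### A.4 Proof of Theorem 4.2

All statements below hold with probability tending to one.

*Step (i): reduction to a mixture.* Let $W_i=\mathbf x_i^\top(\boldsymbol\beta-\widetilde{\boldsymbol\beta})$, using the estimate from the half not containing $i$. Theorem 4.1 and (C1) give $\max_i|W_i|\le n^{-\zeta/2+o(1)}$.

Given the labels, the split and the first half, members of $\mathcal I_2$ enter $\mathcal I$ independently, with a common probability tending to one. Hoeffding's inequality, with or without replacement, shows that $|\mathcal I|\ge n/4$. It also shows that the subgroup proportions $w_k'$ in $\mathcal I$ satisfy $\max_k|w'_k-w_k|=O(n^{-1/2}\log n)$.

Put $m_i=\pi_{g_i}+W_i-T$. On $[0,\infty)$, $\widehat S$ is the empirical survival function of $m_i+\epsilon_i$, $i\in\mathcal I$. Condition on everything except the errors in $\mathcal I_2$, and let
$$
\bar S(u)=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\Phi\{(m_i-u)/\sigma\}.
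$$
Hoeffding's inequality at $n$ quantiles of $\bar S$, together with monotonicity, gives $\sup_{u\ge0}|\widehat S-\bar S|\le\frac12n^{-1/2}\log n$. Rounding the $m_i$ to the grid and rounding $\sigma$ upwards changes $\bar S$ by $O(1/n)$. So (2) is feasible and $\widehat\sigma\ge\sigma$.

Put $v^2=\widehat\sigma^2-\sigma^2$. Let $H$ be the law of $(X+vZ)/\sigma$, where $X\sim\widehat G$ and $Z\sim N(0,1)$ are independent. Let $\bar m_k$ be the mean of the $m_i$ in subgroup $k$ within $\mathcal I$, and let $G=\sum_kw_k'\delta_{\bar m_k/\sigma}$. Expand $\bar S$ about the $\bar m_k$. The linear terms cancel, so (2) gives
$$
\mathcal D(H-G)\le2n^{-1/2}\log n+C\max_iW_i^2\le n^{-\zeta+o(1)} .
$$

*Step (ii): the subgroup parameters.* Choose $B'<B$ and $d'>d$ such that $\theta':=\{2\zeta-\kappa(B',d')\}/6>\theta$. Take
$$
h=\frac{B'}{2\sqrt{\log n}},\qquad a=\frac{B'd'}2,\qquad M=\lceil Lh^{-5}\rceil .
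$$
Then $t_0=-d'\sqrt{\log n}$, $\Omega=n^{\kappa(B',d')/2}$ and $M=n^{o(1)}$. By (C2) and (C4), Lemma A.5 applies to $G$ with $r=n^{-\theta'+o(1)}$. Thus $H$ has mass at least $w_k'-M^Cr\ge1/(2L)$ within distance $r$ of $\bar m_k/\sigma$.

If $v>0$, every interval of length $2r$ has $H$-mass at most $r\sigma/v$. Hence
$$
0\le\widehat\sigma-\sigma\le v\le2L\sigma r .
$$
Since $P(|Z|>\log n)\le1/n$, there is $r'=n^{-\theta'+o(1)}$ such that $\widehat G$ has mass at least $w_k-r'$ within distance $r'$ of $\pi_k-T$, for every $k$. These neighbourhoods are disjoint, so their complement has mass at most $Lr'$.

Every heavy point therefore lies within $\ell+r'$ of some $\pi_k-T$, and every grid point within $\ell-r'$ of one is heavy. Because $r'\ll\ell\ll b_n$, there is exactly one block for each subgroup. Its mass is $w_k+O(Lr')$, and its mean is $\pi_k-T+O(L^2r')$. This proves part (i) of the theorem.

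*Step (iii): the labels.* Given the data and the random split and pairing, the labels are independent, with posterior probabilities $p_{ik}$. Let $g_i^B$ maximize $p_{ik}$. This rule maximizes the probability that all labels are correct, and that probability is $(1-e_n)^n$.

Consider the event on which part (i) holds, $|W_i|\le n^{-\theta}$, and $|y_i|+|\mathbf x_i^\top\boldsymbol\beta|\le CL$ for all $i$. It is determined by the data and the randomization. On it, the derivatives of each Tobit log-likelihood in location and scale are $O(L^2)$; for censored terms, use $(\log\Phi)'(t)\le1+|t|$. So each fitted score in Step 4 is within a factor $\exp\{O(L^2n^{-\theta})\}$ of the true one. For a deterministic $\delta_n\to0$, this gives
$$
p_{i\widehat g_i}\ge p_{ig_i^B}/(1+\delta_n)\qquad\text{for all }i.
$$
The claim about the expected proportion misclassified follows.

Suppose $\widehat g$ and $g^B$ disagree at $m$ subjects. At each of them, $p_{ig_i^B}\le(1+\delta_n)/(2+\delta_n)\le2/3$. Therefore
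$$
0\le\prod_ip_{ig_i^B}-\prod_ip_{i\widehat g_i}\le(2/3)^m\{1-(1+\delta_n)^{-m}\}\le m(2/3)^m\delta_n\le\delta_n .
$$
Taking expectations gives the probability of exact labelling. When the labels and the support are correct, $\widehat\Theta$ and $\widehat\Theta^{\rm or}$ solve the same problem. Theorem 4.1 completes the proof. ∎

### A.5 Proof of Theorem 4.3

Take $h=B/(2\sqrt{\log n})$, $a=Bd/2$ and $M=\lceil h^{-5}\rceil$. Then $\Omega^2=n^\kappa$, where $\kappa=\kappa(B,d)>1$ by Proposition 4.1. In this proof, $\|\cdot\|$ is the norm of $L^2(0,\infty)$.

*Step (i): a variational problem.* Choose $i_*$ with $2i_*\in\{j_*-2,j_*-1\}$. Let $G_0$ be uniform on $\{t_{2i}:0\le i<M,\ i\ne i_*\}$. We shall insert a subgroup at the vacant point $t_{2i_*}$.

Let $r=M^{-C_1}$ for a large constant $C_1$, and put $\lambda=r^6/\Omega^2$. Consider the probability distributions
$$
G=w\,\delta_{t_{2i_*}}+\sum_{i\ne i_*}w_i\delta_{u_i},\qquad |u_i-t_{2i}|\le h^2 .
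$$
Let $G_1$ minimize $\|f_{G-G_0}\|^2-\lambda w$ over this compact family, and put $f=f_{G_1-G_0}$. Comparison with $G=G_0$ gives
$$
\|f\|^2\le\lambda w\le\lambda .\tag{A1}
$$
Thus $\Omega\,\mathcal D(G_1-G_0)\le r^3$. For large $C_1$, Lemma A.5 gives $|u_i-t_{2i}|\le r<h^2$ and $w_i\ge1/(2M)$. The constraints on the $u_i$ and the nonnegativity constraints on the $w_i$ are therefore inactive.

*Step (ii): the new subgroup has weight at least $M^{-C}$.* Define the entire function
$$
\Psi(z)=2\int_0^\infty f(y)\phi(y-z)\,dy .
$$
Varying the $u_i$ shows that $\Psi'(u_i)=0$. Moving mass between them shows that all $\Psi(u_i)$ are equal. Moving mass to the vacant point gives $\Psi(t_{2i_*})-\Psi(u_{i_*-1})\ge\lambda$.

So $\Psi'(x)\ge\lambda/(3h)\ge\lambda$ at some $x\in(u_{i_*-1},t_{2i_*})$. Put $\eta=t_{j_*}-x$, which lies in $[h,5h]$.

By Rolle's theorem, $\Psi'$ vanishes on a thin set $U$ of $2M-3$ points, consisting of the $u_i$ and one point between each consecutive pair. The Cauchy–Schwarz inequality gives $\|\Psi'\|_{(-1)}\le C\|f\|$. Here we use $\phi(y-t)\le\phi(y)e^{-t^2/2}$ for $t\le0\le y$.

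Let
$$
U'=\{t_j-\eta:0\le j\le2M-8,\ j\ne j_*\}.
$$
Pair $u_i$ with $t_{2i}-\eta$, and pair the next point of $U$ with $t_{2i+1}-\eta$, whenever these belong to $U'$. This shows that $U$ and $U'$ are close, with $|U|-|U'|=5$. For $R=P_{U'}/P_U$, Lemma A.2 gives
$$
\|R\Psi'\|_{(4)}\le M^C\|f\|,\qquad |R(x)|\ge M^{-C}.
$$

Take $\nu$ from Lemma A.4(b) with $N=2M-8$. The function $R\Psi'$ vanishes at every atom of $\nu$ except $x$. Lemma A.1 gives
$$
h^C\Omega\,|R(x)\Psi'(x)|\le\Big|\int R\Psi'\,d\nu\Big|\le M^C\|f\| .
$$
With (A1), this yields $\lambda\le M^C\sqrt{\lambda w}/\Omega$. Hence $w\ge M^{-2C}r^6$.

So $G_1$ has exactly one more atom than $G_0$. Both distributions have gaps at least $2h-2r$, and weights at least a negative power of $\log n$.

*Step (iii): the two models are indistinguishable.* Put $Y=\lceil t_{2M}\rceil$, which is of order $(\log n)^2$. Let $G_2$ be uniform on $\{Y+1,\dots,2Y\}$. For $j=0,1$, let $\bar G_j=(G_j+G_2)/2$. Let $P_j$ be the law of $(X+Z)_+$, where $X\sim\bar G_j$ and $Z\sim N(0,1)$ are independent.

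The density of $P_0$ is at least $1/(CM)$ on $(0,2Y]$. Its mass at zero is at least $1/(4M)$, because $t_0\le0$ is an atom of $G_0$. The densities of $P_1$ and $P_0$ differ by $f/2$, and $\int_{2Y}^\infty|f|\le2\Phi(-Y)$. Their masses at zero differ by
$$
\tfrac12\Big|\int_0^\infty f\Big|\le\sqrt Y\|f\|+\Phi(-Y).
$$
By (A1), their squared Hellinger distance is at most
$$
M^C\big(\Omega^{-2}+e^{-Y^2/2}\big)=n^{-\kappa+o(1)}=o(1/n).
$$
The total variation distance between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ therefore tends to zero.

In model $j$, let the intercept be $\sigma X-C_0$ with $X\sim\bar G_j$. Then (C4) holds, and (C2) holds with $L$ a power of $\log n$. Since $C_0-\mathbf x_i^\top\boldsymbol\beta\ge0$,
$$
y_i=\{\sigma(X_i+Z_i)_+-(C_0-\mathbf x_i^\top\boldsymbol\beta)\}_+ .
$$
In both models, the data are thus the same function of the covariates and an independent sample from $P_j$. The total variation distance between the laws of the data also tends to zero. The bound for estimators of $K$ follows because the two models have different numbers of subgroups. ∎
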